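\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\CR}{CR}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{interpretation}
  {\begin{quote}\small\textit{Interpretation.} }{\end{quote}}

\title{\textbf{Shoreline Search over a Finite Alphabet:}\\
A Short Proof of Effective Computability in Every Euclidean Dimension}
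\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher leaves the origin of Euclidean space $\R^d$ to find a hyperplane of
unknown direction and distance. Koch proved that the best deterministic
competitive ratio $C_d^*$ is a computable real, first for $d=2$ (Shoreline
search) and then for each fixed $d$. We give a short, elementary and
self-contained proof.

Cut time at the powers of $1+1/n$ and round the mean velocity on each interval
to a finite alphabet. Every path yields a sequence of letters, and every
sequence comes from a path. Up to an error $5/n$, the reciprocal of the ratio
is the least score of a subword of a fixed length. By the pigeonhole principle,
some best sequence has bounded period. Thus $1/C_d^*$ is within $5/n$ of an
explicit finite max--min of rational numbers. The same argument produces a
nearly optimal self-similar polygonal strategy with rational vertices.
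\end{abstract}

\section{Introduction}
\subsection{The problem and the theorem}
Let $B$ and $\Sph$ be the closed unit ball and the unit sphere of Euclidean
$\R^d$. A \emph{path} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\R^d$ with
$\gamma(0)=0$. For $u\in\Sph$ and $D>0$, let $\tau_\gamma(u,D)\in(0,\infty]$ be
its hitting time of the hyperplane $\{x:\ip{u}{x}=D\}$, and put
\[
\CR(\gamma):=\sup_{u\in\Sph,\,D>0}\frac{\tau_\gamma(u,D)}{D},
\qquad
C_d^*:=\inf_\gamma\CR(\gamma).
\]
Requiring speed exactly one, as in \cite{Koch}, gives the same infimum: a path
of finite ratio has infinite length, and reparametrizing it by arc length
delays no hitting time.

\begin{theorem}[Effective computability]\label{thm:main}
There is an algorithm which, given an integer $d\ge1$ and a rational $\eps>0$,
halts with rationals $L_\eps,U_\eps$ such that
\[
L_\eps\le C_d^*\le U_\eps,\qquad U_\eps-L_\eps\le\eps .
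\]
\end{theorem}

The case $d=2$ is the main theorem of Koch \cite[Theorem~10.1]{Koch}, who
treats each fixed $d$ in \cite{KochII}. The purpose of this paper is to give a
simpler proof.

\subsection{Earlier work and borrowed ideas}
Table~\ref{tab:history} lists the results nearest to ours.

\begin{table}[ht]
\centering\small
\caption{Earlier results and the means by which they are obtained.}
\label{tab:history}
\smallskip
\begin{tabularx}{\textwidth}{@{}lp{3.4cm}XX@{}}
\toprule
Year & Reference & Result & Means\\
\midrule
1993, 2005 & Baeza-Yates et al.; Finch--Zhu \cite{BCR,FinchZhu}
 & $C_2^*\le C_{\rm sp}=13.8111\ldots$ & A logarithmic spiral.\\
2012 & G\"unther et al.\ \cite{GMMW}
 & Approximation of optimal ratios in online scheduling.
 & Geometric rounding, bounded history, enumeration.\\
2026 & Koch \cite{Koch} & $C_2^*$ is computable.
 & Self-similar cells and quantifier elimination.\\
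2026 & Koch \cite{KochII} & Each $C_d^*$ is computable.
 & Builds on the cell theorems of \cite{Koch}.\\
2026 & Temerev \cite{Temerev} & $C_2^*=C_{\rm sp}$.
 & A relaxed control problem and a computer-verified certificate.\\
\bottomrule
\end{tabularx}
\end{table}

Koch finds two scales at which the normalized cost, position and support
function of a path almost agree. He closes the intervening arc with a connector
and estimates the ratio of the resulting cell, repeated at all scales. He then
bounds the cell, replaces it by a polygon, proves compactness at a fixed number
of vertices, and optimizes by real quantifier elimination and bisection.
Temerev's theorem is stronger in the plane, since it identifies the value. Its
proof combines a substantial analytic reduction with an interval-arithmetic
verification on about $10^6$ boxes.

Several of our ingredients come from these works. The support-function form of
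the ratio is \cite[Proposition~7.1]{Koch} and \cite[Proposition~2.1]{Temerev}.
The idea of obtaining a self-similar strategy by a pigeonhole argument on
finitely many codes is Koch's \cite[Theorem~5.1]{Koch}. He also shows that the
remote past can be discarded \cite[Theorem~12.2]{Koch}, although his
computability proof does not use this. Temerev works with the reciprocal ratio
and samples $1$-Lipschitz paths at geometric times \cite[Lemma~3.1]{Temerev}.
The general plan of rounding, forgetting and enumerating appears in
\cite{GMMW}. Lemma~\ref{lem:periodic} is a standard fact of symbolic dynamics
(see \cite{LindMarcus} for background). Everything that we use is proved below.

\subsection{Contributions and their logical status}
\begin{description}
\item[C1.] We code velocities rather than states. Positions and support
functions must match where two pieces of path are joined, whereas velocities in
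$B$ may follow one another in any order. One estimate,
Lemma~\ref{lem:comparison}, therefore gives both the upper and the lower bound.
No connector, compactness argument or quantifier elimination is needed.
\item[C2.] The proof gives a finite formula for $1/C_d^*$ with an explicit
error. Part~II deduces from it a rational, nearly optimal cell and, for fixed
$d$, a singly exponential running time.
\end{description}
Part~I is the entire proof of Theorem~\ref{thm:main}. It bypasses Koch's
axiomatic cell theorem \cite[Theorem~4.1]{Koch}, of which we recover only the
hyperplane-search case (Remark~\ref{rem:norms}).

\subsection{Outline of the proof}
\paragraph{Link 1: from the ratio to its reciprocal.}
The number $1/\CR(\gamma)$ is an infimum of inradii divided by time. A small
displacement of the path changes an inradius only slightly.

\paragraph{Link 2: from paths to words.}
The last few rounded velocities therefore determine the current quotient, up to
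a small error.

\paragraph{Link 3: from all words to finitely many.}
Every sequence of letters can be replaced by one of bounded period without
creating a new subword of the relevant length.

\part{The proof}

\section{The reciprocal ratio}
For nonempty compact sets $S,X\subset\R^d$, define
\[
r(S,X):=\min_{u\in S}\max_{x\in X}\ip{u}{x}.
\]
Write $d_H$ for the Hausdorff distance. Since
$\abs{\ip{u}{x}}\le\norm{u}\norm{x}$,
\begin{equation}\label{eq:lip}
\text{if one argument of $r$ is contained in $B$, then $r$ is $1$-Lipschitz for
$d_H$ in the other.}
\end{equation}
For a path $\gamma$, put
\[
m_\gamma(t):=r\bigl(\Sph,\gamma([0,t])\bigr)\in[0,t],
\qquad
\rho(\gamma):=\inf_{t>0}\frac{m_\gamma(t)}{t}.
\]

\begin{lemma}[Reciprocal form]\label{lem:reciprocal}
Every path satisfies $\CR(\gamma)=1/\rho(\gamma)$, where $1/0=\infty$. Moreover
\[
\frac1{C_d^*}=\sup_\gamma\rho(\gamma)\ge\frac1{16d^2}.
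\]
\end{lemma}

\begin{proof}
Let $c>0$. By the intermediate value theorem, $\tau_\gamma(u,D)\le cD$ if and
only if $\max_{s\le cD}\ip{u}{\gamma(s)}\ge D$. This holds for all $u$ and $D$
exactly when $\rho(\gamma)\ge1/c$, which proves both identities.

For the inequality, spend each interval $[2^k,2^{k+1}]$, $k\in\Z$, on the $2d$
round trips from the origin to the points $\pm2^ke_i/(4d)$. A unit vector has a
coordinate of modulus at least $1/d$. Hence
$m_\gamma(t)\ge2^k/(4d^2)\ge t/(16d^2)$ for $t\in[2^{k+1},2^{k+2}]$.
\end{proof}

\section{Velocity codes and window scores}
\subsection{The alphabet and the codes}
Fix an integer $n\ge2$ and set
\[
h:=\frac1n,\qquad q:=1+h,\qquad \ell:=n\lceil\log_2n\rceil,\qquad
A:=B\cap\frac1{dn}\Z^d,\qquad V:=\{a\in A:\norm a\ge1-h\}.
\]
Since $q^n\ge2$, we have $q^{-\ell}\le h$. Rounding coordinates toward zero
sends each point of $B$ to a point of $A$ at distance at most $h$. In
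particular, $d_H(\Sph,V)\le h$.

The interval $[q^k,q^{k+1}]$ has length $hq^k$. Call $v\in A^\Z$ a \emph{code}
of the path $\gamma$ if
\begin{equation}\label{eq:code}
\left\lVert\frac{\gamma(q^{k+1})-\gamma(q^k)}{hq^k}-v_k\right\rVert\le h
\qquad\text{for all }k\in\Z.
\end{equation}
\emph{Every path has a code}, because its mean velocities lie in $B$.
Conversely, \emph{every $v\in A^\Z$ is a code of some path}: let $\gamma_v$ be
the integral from $0$ of the function equal to $v_k$ on $[q^k,q^{k+1})$.

\subsection{The comparison estimate}
To a word $w=(w_{-\ell},\dots,w_{-1})\in A^\ell$ attach the points and the
rational score
\[
x_i:=\sum_{-\ell\le j<i}hq^jw_j\quad(-\ell\le i\le0),
\qquad
f(w):=r\bigl(V,\{x_{-\ell},\dots,x_0\}\bigr).
\]
The \emph{windows} of a sequence $v\in A^\Z$, and its score, are
\[
W_k(v):=(v_{k-\ell},\dots,v_{k-1}),
\qquad
\sigma(v):=\min_{k\in\Z}f\bigl(W_k(v)\bigr).
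\]

\begin{lemma}[Comparison]\label{lem:comparison}
If $v$ is a code of $\gamma$, then $\abs{\rho(\gamma)-\sigma(v)}\le5h$.
\end{lemma}

\begin{interpretation}
The points $x_i$ reconstruct the path from its last $\ell$ letters. What
happened earlier lasted a fraction at most $h$ of the elapsed time, and so
cannot displace the reconstruction by more than that fraction.
\end{interpretation}

\begin{proof}
The intervals $[q^k,q^{k+1}]$ cover $(0,\infty)$, so it is enough to show that
\[
\left\lvert\frac{m_\gamma(t)}t-f\bigl(W_k(v)\bigr)\right\rvert\le5h
\qquad\text{for }q^k\le t\le q^{k+1}.
\]
Passing to the path $s\mapsto q^{-k}\gamma(q^ks)$ and its code $(v_{j+k})_j$, we
may assume that $k=0$ and $1\le t\le1+h$.

Let $X=\{x_{-\ell},\dots,x_0\}$ be the set of points attached to $W_0(v)$.
Since $\sum_{j<0}hq^j=1$, we have $X\subset B$, and summing the increments in
\eqref{eq:code} gives
\[
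\norm{\gamma(q^i)-x_i}
\le\norm{\gamma(q^{-\ell})}+h\sum_{-\ell\le j<i}hq^j\le2h
\qquad(-\ell\le i\le0).
\]
The times $q^{-\ell},\dots,q^0$ cut $[0,t]$ into intervals of length at most
$h$. Therefore $d_H\bigl(\gamma([0,t]),X\bigr)\le3h$. From
$0\le m_\gamma(t)\le t$ and two applications of \eqref{eq:lip}, we get
\[
\left\lvert\frac{m_\gamma(t)}t-m_\gamma(t)\right\rvert\le t-1\le h,
\qquad
\abs{m_\gamma(t)-r(\Sph,X)}\le3h,
\qquad
\abs{r(\Sph,X)-r(V,X)}\le h.
\]
As $r(V,X)=f(W_0(v))$, adding these three bounds proves the claim.
\end{proof}

\section{Periodic codes}
\begin{lemma}[Bounded period]\label{lem:periodic}
Let $N:=\abs A^\ell$. For every $v\in A^\Z$ there is a periodic $v'\in A^\Z$, of
period at most $N$, with $\sigma(v')\ge\sigma(v)$.
\end{lemma}

\begin{proof}
Two of the windows $W_0(v),\dots,W_N(v)$ coincide, say $W_a(v)=W_{a+p}(v)$ with
$1\le p\le N$. This says that $v_j=v_{j+p}$ for $a-\ell\le j<a$. The finite
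word $v_{a-\ell},\dots,v_{a+p-1}$ therefore extends to a $p$-periodic sequence
$v'$. Every window of $v'$ is one of $W_a(v),\dots,W_{a+p-1}(v)$.
\end{proof}

\section{Effective computability of the value}
Define
\begin{equation}\label{eq:formula}
\rho_n:=\max_{1\le p\le N}\ \max_{v\in A^{\Z/p\Z}}\ \min_{k\in\Z/p\Z}
f(v_{k-\ell},\dots,v_{k-1}).
\end{equation}
All the sets in this formula and in the definition of $f$ are finite and
explicit. Thus $\rho_n$ is a rational number that can be computed exactly from
$d$ and $n$.

\begin{proposition}[Finite formula]\label{prop:formula}
For all $d\ge1$ and $n\ge2$, one has $\abs{1/C_d^*-\rho_n}\le5/n$.
\end{proposition}

\begin{proof}
Every path has a code and every sequence is a code, so
Lemma~\ref{lem:comparison} gives
$\abs{\sup_\gamma\rho(\gamma)-\sup_v\sigma(v)}\le5h$. The first supremum is
$1/C_d^*$ by Lemma~\ref{lem:reciprocal}, and the second is $\rho_n$ by
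Lemma~\ref{lem:periodic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps\le1$. Put $K:=16d^2$ and $n:=\lceil20K^2/\eps\rceil$. By
Proposition~\ref{prop:formula} and Lemma~\ref{lem:reciprocal},
$\rho_n+5/n\ge1/K$, and hence $\rho_n-5/n\ge1/K-10/n\ge1/(2K)$. The algorithm
returns
\[
L_\eps:=\frac1{\rho_n+5/n},\qquad U_\eps:=\frac1{\rho_n-5/n}.
\]
These rationals enclose $C_d^*$ by Proposition~\ref{prop:formula}, and
$U_\eps-L_\eps=(10/n)L_\eps U_\eps\le20K^2/n\le\eps$.
\end{proof}

\part{By-products}

\section{Cells and running time}
\subsection{A rational self-similar cell}
Following \cite{Koch}, a \emph{cell} is a rectifiable curve from a point $x$ to
$Qx$, with $Q>1$. Its \emph{repetition} runs through its dilates by $Q^k$,
$k\in\Z$, in order.

\begin{corollary}[Synthesis of a strategy]\label{cor:cell}
Given $d\ge1$ and a rational $\eps>0$, one can compute a polygonal cell in
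Euclidean $\R^d$, with rational vertices and rational factor $Q$, whose
repetition has ratio at most $C_d^*+\eps$.
\end{corollary}

\begin{proof}
Choose $n$ as in the proof of Theorem~\ref{thm:main}, let $(p,v)$ attain the
maximum in \eqref{eq:formula}, and set $Q:=q^p$. Periodicity gives
$\gamma_v(Qt)=Q\gamma_v(t)$, so $\gamma_v$ traces the repetition of the
polygonal cell $\gamma_v|_{[1,Q]}$. Its edge vectors $hq^jv_j$, $0\le j<p$, are
rational. They add up to $(Q-1)\gamma_v(1)$, so its first vertex is rational
too. By Lemma~\ref{lem:comparison}, $\rho(\gamma_v)\ge\rho_n-5/n$, and hence
$\CR(\gamma_v)\le U_\eps\le C_d^*+\eps$.
\end{proof}

\begin{remark}[Other norms and normals]\label{rem:norms}
Consider a finite-dimensional normed space, with normals restricted to a
nonempty compact subset $S$ of the dual unit sphere. Replace $\Sph$ by $S$, and
take finite $h$-nets $A\subset B$ and $V\subset S$. The proofs of $\CR=1/\rho$
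and of Lemmas~\ref{lem:comparison} and~\ref{lem:periodic} apply unchanged, with
the dual norm used for normals in \eqref{eq:lip}. For every path $\gamma$ they
give a periodic $v'$ with $\rho(\gamma_{v'})\ge\rho(\gamma)-10h$. Repeated
polygonal cells therefore approach the optimal ratio, which recovers
\cite[Corollary~6.3]{Koch}. We assert no computability in this generality.
\end{remark}

\subsection{Evaluation by cycle search}
\begin{corollary}[Running time]
For fixed $d$, the number $\rho_n$ can be computed in time $\exp(O(n\log^2n))$.
In Theorem~\ref{thm:main}, $n=O(1/\eps)$ suffices for $\eps\le1$.
\end{corollary}

\begin{proof}
Form the de Bruijn graph \cite{deBruijn} on $A^\ell$, with an arc from each word
to every word obtained by deleting its first letter and appending a letter.
Periodic sequences correspond to closed walks. Hence $\rho_n$ is the largest
value $c$ of $f$ for which the subgraph induced on $\{f\ge c\}$ has a directed
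cycle, loops included. Computing the $N$ scores and running at most $N$ cycle
tests takes time polynomial in $N\le(2dn+1)^{d\ell}=\exp(O(n\log^2n))$. The
last assertion is the choice $n=\lceil20K^2/\eps\rceil$.
\end{proof}

For comparison, the bound on the number of vertices in
\cite[Section~10]{Koch} is doubly exponential in $1/\eps$ before quantifier
elimination begins.

\section{Conclusion}
Computability of $C_d^*$ follows from two facts: velocities can be concatenated
freely, and the remote past is short compared with the elapsed time.
Formula~\eqref{eq:formula} is still far too large to evaluate at a useful
precision, and it does not identify an optimal path.

\end{document}
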